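# Active Learning for Optimal Estimation of Jointly Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax loss for estimating $m$ jointly sparse linear models uniformly well from a shared budget of $n$ random contexts. The noise levels are unknown and the nonzero coefficients may have any size. If the models depend on $s=d^{1-\alpha}$ of $d$ features and have noise variances $\sigma_1^2\ge\dots\ge\sigma_m^2$, the loss is

$$(1+o(1))\,\frac{2s\log d}{n}\,\max_{j\le m}\Big(\gamma(\alpha)\sum_{i<j}\sigma_i^2+\alpha\,\sigma_j^2\Big).$$

The function $\gamma$ is a phase boundary defined by an obstacle problem in the complex plane. It vanishes for $\alpha\le1/2$, where learning all the models costs no more than learning the noisiest one. For $\alpha>1/2$ it lies strictly above the Ingster–Donoho–Jin detection boundary. We present Count-UCB, an algorithm that attains this loss, and prove a matching lower bound for all algorithms, including those that see each context before assigning it.

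## 1 Introduction

We consider a learner who divides a budget of samples among several high-dimensional regression problems and is judged by the problem it estimates worst. Two features shape the solution: **1)** the problems depend on a common small set of features, so a sample spent on one may help the others, and **2)** the difficulty of a problem depends on its noise level and also on how many of its coefficients are too small to locate.

Think of a trial that compares a few treatments using a large panel of biomarkers. Few markers matter, and a marker that matters for one treatment may have a weak effect, or none, on another. The experimenter would like to stop enrolling patients in a treatment once its model is accurate. This requires knowing how much signal remains in markers that have not been identified.

The allocation problem was introduced for means by Antos et al. (2008) and developed by Carpentier et al. (2011) and Aznag et al. (2025). Riquelme et al. (2017) extended it to linear models. In these works the benchmark is the best static allocation for known variances. The goal is to match its leading constant, since uniform allocation already has the right rate. For jointly sparse models, Riquelme et al. recover the support first and then run their low-dimensional algorithm. This needs a lower bound on the signal strength, and leaves the minimax loss open.

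The sharp constant for one sparse regression is due to Su and Candès (2016), and Lounici et al. (2011) give rates for several regressions with fixed sample sizes. Allocating by certified error bounds appears in Blum et al. (2017), Locatelli et al. (2019) and Wang et al. (2025). Hanashiro et al. (2026) show, for noisy classification, that certification has an unavoidable cost per source. Our lower bound follows them in hiding a hard instance in one source. Certifying a regression fit is related to signal detection (Ingster, 1997; Donoho and Jin, 2004; Ingster et al., 2010), confidence sets (Nickl and van de Geer, 2013), and estimating the number of nonzero effects (Meinshausen and Rice, 2006; Cai et al., 2007). None of these works gives the optimal loss of an adaptive allocation among sparse models.

**Contributions.** We find this loss exactly to first order, for every sparsity exponent and every fixed set of noise levels. The budget may be far smaller than the dimension. For $m\ge2$, the optimal algorithm strictly beats the static allocation that knows the variances, by a factor of up to $m$. The main step is to find the signal strength above which sparse coefficients of unequal sizes can be counted without being located. To our knowledge, this boundary is new.

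## 2 Preliminaries

**The problem.** Model $i\in[m]$ has a parameter $\beta_i\in\mathbb R^d$. At round $t\in[n]$ the algorithm sees an independent context $X_t\sim\mathcal N(0,I_d)$ and selects a model $i$, using $X_t$, the history and its own randomness. It observes $X_t^{\mathsf T}\beta_i$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. As in the high-dimensional analysis of Riquelme et al. (2017), we seek high-probability bounds on

$$\widetilde L_n=\max_{i\in[m]}\|\hat\beta_i-\beta_i\|^2 .$$

**Assumption 1.** The union of the supports of the $\beta_i$ has at most $s=\lfloor d^{1-\alpha}\rfloor$ elements, for a known $\alpha\in(0,1)$.

We let $d\to\infty$ with $m$, $\alpha$ and $\sigma_1^2\ge\dots\ge\sigma_m^2>0$ fixed. The budget is any sequence $n\ge s^{1+c_0}$, for a fixed $c_0>0$. We write $N=\log d$ and $p=s/d$. Positive constants $c,C$ may change from line to line and do not depend on $d$ or $n$. "With high probability" means with probability tending to one.

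Fix $0<\delta<1/(2m)$. The *minimax loss* $\varepsilon_n^*$ is the infimum of those $\varepsilon$ for which some algorithm guarantees $\mathbb P(\widetilde L_n>\varepsilon)\le\delta$. The guarantee must hold for all parameters satisfying Assumption 1 and all noise variances within a factor $1\pm1/N$ of the $\sigma_i^2$. Our lower bound therefore applies to algorithms that know the variances almost exactly. Our algorithm is told nothing about them.

**Optimal static allocation.** A static algorithm fixes the number of samples of each model in advance and may use any estimator.

**Proposition 1.** *The minimax loss among static algorithms is $(1+o(1))\frac{2sN}{n}\,\alpha\sum_i\sigma_i^2$.*

*Proof.* See Appendix D. ∎

Each model pays the full single-model price, because any one of them could be the only nonzero model. An adaptive algorithm can try to find out which model needs the samples.

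## 3 The Count-UCB Algorithm

**Intuition.** Suppose that we have a pilot estimate $b_i$ of $\beta_i$ and $k$ fresh samples, with design $\mathbf X$ and residuals $r=\mathbf Y-\mathbf Xb_i$. Define the score

$$Z_i=\frac{\mathbf X^{\mathsf T}r}{\|r\|\sqrt{2N}}\in\mathbb R^d. \tag{1}$$

Its coordinates behave like $\mu_{ij}$ plus independent noise with density $\varphi(t)=\sqrt{N/\pi}\,e^{-Nt^2}$, where $\mu_{ij}\approx\sqrt{k/(2N\sigma_i^2)}\,(\beta_{ij}-b_{ij})$.

Thresholding locates most coefficients with $\mu_{ij}^2>\alpha$. The smaller ones make up the estimation error, so to certify the error we must count them and measure their sizes. This turns out to be possible down to a level $\gamma<\alpha$ and no further.

**The counting boundary.** For real $t$ and $x$, put

$$w(t)=\tfrac12\big(\min(t^2,\alpha)+1-2\alpha\big),\qquad W(x)=\max_t\,\{w(t)-(x-t)^2\}.$$

Call a subharmonic function $u$ on $\mathbb C$ *admissible* if $u\le0$ on $\mathbb R$ and $u(x+\mathrm iy)\le y^2+W(x)$ everywhere. Let $U$ be the supremum of all admissible functions, and define

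$$\gamma=\gamma(\alpha)=\inf\{x^2:\ x\in\mathbb R,\ U(x)=0\}. \tag{2}$$

For comparison, the detection boundary of Ingster (1997) and Donoho and Jin (2004) is $\alpha-\frac12$ on $(\frac12,\frac34]$ and $(1-\sqrt{1-\alpha})^2$ on $[\frac34,1)$.

**Proposition 2.** *If $\alpha\le\frac12$, then $\gamma=0$. If $\alpha>\frac12$, then*

$$\tfrac4\pi\big(\alpha-\tfrac12\big)\le\gamma\le2\big(\alpha-\tfrac12\big)<\alpha,$$

*and $\gamma$ is strictly larger than the detection boundary.*

The next two results give $\gamma$ its statistical meaning. All three are proved in Appendix A. Consider the sequence model

$$Z_{\cdot j}=\mu_{\cdot j}+\text{noise}\in\mathbb R^i,\qquad j\le d'\le d, \tag{3}$$

in which the noise entries are independent with density $\varphi$, and at most $s$ of the vectors $\mu_{\cdot j}$ are nonzero.

**Proposition 3.** *Let $G:\mathbb R^i\to\mathbb R$ be continuous, zero on $[-\sqrt\gamma,\sqrt\gamma]^i$, and constant outside a compact set. For each $\eta>0$ there are functions $f_G$, depending on $d$, such that with high probability, uniformly in $\mu$,*

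$$\Big|\sum_jf_G(Z_{\cdot j})-\sum_jG(\mu_{\cdot j})\Big|\le\eta s .$$

Below the boundary, $s$ coefficients can be imitated by far fewer decoys. Let $q(t)=\varphi(t)+p/(1+t^2)$, and let $\delta_a$ be the point mass at $a$.

**Proposition 4.** *Let $0<a<\sqrt\gamma$. There is $c_1>0$ such that, for large $d$, some signed measure $\rho$ with $|\rho|(\mathbb R)\le d^{-c_1}$ satisfies*

$$\frac{s^2}{d}\int\frac{(\nu*\varphi)^2}{q}\le d^{-c_1},\qquad\text{where }\ \nu=\delta_a-\rho-(1-\rho(\mathbb R))\,\delta_0 .$$

**Corollary 5.** *Take $i=1$ and $d'=d$ in (3). Let $G$ be continuous and compactly supported, with $G(0)=0$. Then $\sum_jG(\mu_j)$ can be estimated with error $o_{\mathbb P}(s)$, uniformly in $\mu$, if and only if $G$ vanishes on $[-\sqrt\gamma,\sqrt\gamma]$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The estimator of Meinshausen and Rice (2006) counts effects above the level $2\alpha-1$. Cai et al. (2007) reach the detection boundary when all nonzero effects are equal. Corollary 5 gives the threshold when they are arbitrary. The duality between estimators and hard priors that we use is classical; see Polyanskiy and Wu (2019), who also combine it with complex analysis.

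**Algorithm.** For $v_1\ge\dots\ge v_m$, let

$$\Psi(v)=\max_{j\le m}\Big(\gamma\sum_{i<j}v_i+\alpha v_j\Big).$$

Fix $\eta\in(0,1/20)$ and choose continuous cutoffs $\omega_0,\omega_1:\mathbb R^i\to[0,1]$ as follows.

- $\omega_0=1$ when $\|\mu\|_\infty^2\le\gamma$, and $\omega_0=0$ when $\|\mu\|_\infty^2\ge\gamma+\eta$.
- $\omega_1=1$ when $\|\mu\|^2\le\alpha+\eta$, and $\omega_1=0$ when $\|\mu\|^2\ge\alpha+2\eta$.

A feature with strengths $\mu=(\mu_1,\dots,\mu_i)$ in the first $i$ models is charged to model $i$ at the rate

$$H_i(\mu)=\gamma\,\omega_0(\mu)+(1-\omega_0(\mu))\,\omega_1(\mu)\,\mu_i^2 . \tag{4}$$

A feature that cannot be counted is charged the worst case $\gamma$. One that can be counted is charged its actual energy, until pooling across models locates it. Let $f_i$ be the estimator that Proposition 3 provides for $G=H_i-\gamma$.

> **Algorithm 1: Count-UCB**
>
> 1. Select each model $2\lceil n/N\rceil$ times. Compute the $s$-sparse least-squares fit $b_i$ on the first half and its mean squared residual $\hat v_i$ on the second half.
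> 2. Relabel the models so that $\hat v_1\ge\dots\ge\hat v_m$. Set $\mathcal D=\bigcup_i\operatorname{supp}b_i$ and $n_*=n/(\Psi(\hat v)+9\eta\sum_i\hat v_i)$.
> 3. For $i=1,\dots,m$, go through the checkpoints $t=\eta,2\eta,\dots$ as follows.
>    - Select model $i$ until it has $k=\lceil t\hat v_in_*\rceil$ fresh samples, and compute $Z_i$ by (1).
>    - Compute $\widehat H=\gamma+s^{-1}\sum_{j\notin\mathcal D}f_i(Z_{1j},\dots,Z_{ij})$.
>    - If $\widehat H\le t-4\eta$, freeze $Z_i$ and move to the next model.
> 4. Return $\hat\beta_{ij}=b_{ij}+(\mathbf X^{\mathsf T}r)_j/k$, computed from the samples of model $i$, if $j\in\mathcal D$ or $\sum_{l\le i}Z_{lj}^2>\alpha+\eta/2$. Return $\hat\beta_{ij}=0$ otherwise.
>
> If the budget runs out, return the pilot estimates.

**Performance Analysis.** The following theorems are proved in Appendices B and C.

**Theorem 6.** *With high probability, uniformly over parameters satisfying Assumption 1, Count-UCB finishes within its budget and*

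$$\widetilde L_n\le\frac{2sN}{n}\Big(\Psi(\sigma^2)+10\eta\sum_i\sigma_i^2\Big).$$

**Theorem 7.** *No algorithm has a smaller leading constant. That is,*

$$\varepsilon_n^*=(1+o(1))\,\frac{2s\log d}{n}\,\max_{j\le m}\Big(\gamma(\alpha)\sum_{i<j}\sigma_i^2+\alpha\sigma_j^2\Big).$$

**Sketch of the proof of Theorem 6.** The samples spent on a model are proportional to its variance times its average charge. A feature is charged about $\gamma$ by each model until it becomes countable. From then on it is charged at most about $\alpha$ in total, since beyond that it is located. Visiting the noisiest models first gives $\Psi$.

**Sketch of the proof of Theorem 7.** **1)** A model with about $s$ weak coefficients needs samples in proportion to $\alpha\sigma_i^2$. **2)** With fewer than the corresponding $\gamma\sigma_i^2$, it cannot be told from a model containing only decoys. **3)** We hide the weak coefficients in the last of the $j$ noisiest models to be checked. The second step is the hardest, because $n$ may be far below $d$ and the algorithm selects its own design.

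**Remark 2.** Count-UCB never looks at the current context before selecting a model. By Theorem 7, looking cannot improve the leading term.

## 4 Examples

We evaluate the formulas on the two variance profiles of Riquelme et al. (2017), both with $m=7$. The table gives the limiting ratio of the best static loss to the minimax loss. The ranges come from Proposition 2.

| Variances | $\alpha\le1/2$ | $\alpha=0.6$ | $\alpha=0.75$ |
|---|---|---|---|
| $(1,1,1,1,1,1,1)$ | 7 | 2.3 to 3.1 | 1.4 to 2.0 |
| $(3,2,2,1,0.75,0.02,0.01)$ | 2.93 | 2.3 to 2.9 | 1.4 to 2.2 |

With equal variances the ratio is $m\alpha/(\alpha+(m-1)\gamma)$. In fixed dimension this is the case in which uniform allocation is already first-order optimal.

## 5 Conclusions

We found the minimax loss of active learning for jointly sparse linear models. The cost of locating the features is paid once, and each model visited before that pays a smaller cost for certification. The second cost is set by the counting boundary (2).

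We have not found a closed form for $\gamma$ when $\alpha>1/2$. Our results concern a fixed number of models, isotropic Gaussian contexts and the high-probability loss. Growing $m$, correlated features and the expected loss remain open.

## A The Counting Boundary (Proofs of Propositions 2, 3 and 4)

### A.1 Two Auxiliary Lemmas

Direct maximization gives

$$W(x)=\begin{cases}x^2+\frac12-\alpha,&|x|\le\sqrt\alpha/2,\\ \frac{1-\alpha}2-(\sqrt\alpha-|x|)_+^2,&|x|\ge\sqrt\alpha/2.\end{cases}$$

Thus $W$ is even and Lipschitz, with $|W|\le\frac12$. It increases strictly on $[0,\sqrt\alpha]$ and is a positive constant afterwards. Set $x_t=t/2$ for $t^2\le\alpha$ and $x_t=t$ otherwise. Then

$$W(x_t)+(x_t-t)^2=w(t). \tag{5}$$

**Lemma 8.** *The function $U$ is admissible and nondecreasing in $|x|$ and $|y|$, and $U(x+\mathrm iy)\le2|y|$ for $|y|\le1$. If $x^2>\gamma$, then $U(x+\mathrm iy)\ge0$ and $W(x)>0$.*

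*Proof.* The constant $-\frac12$ is admissible. Every admissible $u$ is at most $2$ on the strip $|y|\le1$ and at most $0$ on $\mathbb R$. The maximum principle on each half of the strip gives $u\le2|y|$ there. The upper semicontinuous regularization of $U$ is therefore subharmonic and satisfies both constraints, so it equals $U$. By symmetry, $U$ is even in $x$ and in $y$.

Let $\widetilde U(x+\mathrm iy)$ be the maximum of $U$ on $[-|x|,|x|]\times[-|y|,|y|]$. It is upper semicontinuous and satisfies both constraints. At a point $z_0=x_0+\mathrm iy_0$ of the closed first quadrant, the maximum is attained at $z_0-h$ for some $h\in[0,x_0]\times[0,y_0]$. For $z$ near $z_0$ we have $\widetilde U(z)\ge U(z-h)$, with equality at $z_0$. This gives the local submean inequality. Hence $\widetilde U$ is admissible and equals $U$.

The last assertion follows from this monotonicity, the inequality $W\ge U$ on $\mathbb R$, and the shape of $W$. ∎

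Define the norm $\|f\|_q^2=(d/s^2)\int f^2q$.

**Lemma 9.** *Fix $a\in\mathbb R$. Uniformly over continuous, compactly supported $f$,*

$$|f*\varphi(a)|\le d^{\,U(a)+o(1)}\max\big(\sup_{\mathbb R}|f*\varphi|,\ \|f\|_q\big).$$

*Proof.* Normalize the maximum to one, and extend $F=f*\varphi$ to an entire function. We have $s^2/(d\,q(t))\le(1+t^2)e^{2Nw(t)}$ for large $d$. By Cauchy–Schwarz,

$$|F(x+\mathrm iy)|^2\le Ne^{2Ny^2}\int(1+t^2)\,e^{2N(w(t)-(x-t)^2)}dt\le CN(1+x^2)\,e^{2N(y^2+W(x))}.$$

The entire function $F_1(z)=F(z)\sin(z-a)/(z-a)$ therefore satisfies $|F_1|\le C\sqrt N\,e^{(N+1)(y^2+W(x))}$, and $|F_1|\le1$ on $\mathbb R$. So $(N+1)^{-1}\log\big(|F_1|/(C\sqrt N)\big)$ is admissible. Evaluate it at $a$. ∎

### A.2 Bounds on the Boundary (Proof of Proposition 2)

If $\alpha\le\frac12$, then $W\ge0$. The zero function is admissible, and $\gamma=0$.

Let $\alpha>\frac12$ and $a^2>2\alpha-1$. Take a fixed continuous $f$ with values in $[0,1]$, equal to one near $a$, with compact support in $\{t^2>2\alpha-1\}$. Then $\|f\|_q\to0$ and $f*\varphi(a)\to1$. Lemma 9 gives $U(a)=0$, so $\gamma\le2\alpha-1$.

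For the lower bound, put $b^2=\frac4\pi(\alpha-\frac12)$ with $b>0$. On the domain $\Omega=\{x>0,\ x^2-y^2>b^2/2\}\setminus[b,\infty)$, define the harmonic function

$$u_0(z)=2\operatorname{Re}\int_b^z\sqrt{b^2-\zeta^2}\,d\zeta ,$$

using the principal square root. It vanishes on the slit $[b,\infty)$. On the bounding hyperbola, $\sqrt{b^2-z^2}=\bar z$, so $u_0-|z|^2$ is constant there. Evaluating at $b/\sqrt2$ shows that the constant is $-\pi b^2/4=\frac12-\alpha$. Since $y^2+W(x)\le|z|^2+\frac12-\alpha$, we get $U\le u_0$ on $\partial\Omega$.

The upper and lower halves of $\Omega$ lie in sectors of angle $\pi/4$. On each half, $U-u_0$ grows at most quadratically and is bounded above on the boundary. By Phragmén–Lindelöf it is bounded above. The maximum principle now gives $U\le u_0$ on $\Omega$. As $u_0<0$ on $(b/\sqrt2,b)$, Lemma 8 yields $\gamma\ge b^2$.

This exceeds the detection boundary for $\alpha\le\frac34$. For $\alpha\ge\frac34$, put $h=\sqrt{1-\alpha}$. The inequality $W(\sqrt\gamma)\ge0$ gives $\sqrt\gamma\ge\sqrt\alpha-h/\sqrt2$. This is larger than $1-h$, because

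$$1-\sqrt\alpha=\frac{h^2}{1+\sqrt\alpha}\le0.27h<\Big(1-\frac1{\sqrt2}\Big)h. \qquad∎$$

### A.3 Counting Above the Boundary (Proof of Proposition 3)

We use the one-variable case of Hörmander (1990, Lemma 4.4.1). If $\Phi\in C^2(\mathbb C)$ has $\Delta\Phi\ge8$ and $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\Phi}\le\int|g|^2e^{-\Phi}$.

**Lemma 10.** *Let $\chi$ be real and smooth, with compact support in $\{x^2>\gamma\}$. There are real functions $f$, depending on $d$, with*

$$\sup_{\mathbb R}|f*\varphi-\chi|\to0,\qquad f*\varphi(0)=0,\qquad\sup f^2=o(s),\qquad d\int f^2\varphi=o(s^2).$$

*Proof.* Choose $\lambda\in(0,1)$ with $\lambda\operatorname{supp}\chi\subset\{x^2>\gamma\}$, and put $\theta=(1-\lambda^2)/2$. Let $U_N\ge U$ be a radial mollification of $U$ at radius $1/N$. Define $V(z)=U_N(\lambda z)+\theta y^2$, so that $\Delta V\ge2\theta$. Let $D_z$ be the disc of radius $1/N$ around $z=x+\mathrm iy$. By Lemma 8,

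- $V(z)\ge\theta y^2$ when $x\in\operatorname{supp}\chi$;
- $\sup_{D_z}V\le C/N$ when $y=0$;
- $\sup_{D_z}V\le(1-\theta/2)y^2+W(x)+C/N$ everywhere.

Extend $\chi$ to $\tilde\chi(z)=\psi(y)\sum_{k\le6}\chi^{(k)}(x)(\mathrm iy)^k/k!$, where $\psi$ is a smooth compactly supported cutoff equal to one near zero. Then $|\bar\partial\tilde\chi|\le C|y|^6$. Hörmander's lemma with $\Phi=2NV$ gives $v$ with $\bar\partial v=\bar\partial\tilde\chi$ and

$$\int|v|^2e^{-2NV}\le C\int y^{12}e^{-2N\theta y^2}dy\le CN^{-6}.$$

Subtracting the Cauchy transform of $\bar\partial v$ on $D_z$ and applying the mean value property, we obtain

$$|v(z)|\le CN\|v\|_{L^2(D_z)}+\frac CN\sup_{D_z}|\bar\partial\tilde\chi|\le CN^{-2}\sup_{D_z}e^{NV}+\frac CN\sup_{D_z}|\bar\partial\tilde\chi|.$$

Hence the entire function $F=\tilde\chi-v$ converges uniformly to $\chi$ on $\mathbb R$, and

$$|F(x+\mathrm iy)|\le CN^{-2}\exp\big(N[(1-\theta/2)y^2+W(x)]\big). \tag{6}$$

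The terms involving $\tilde\chi$ are absorbed in (6) because they are bounded and supported where $W\ge c>0$.

Now define

$$f(t)=\sqrt{N/\pi}\int F(x+\mathrm iy)\,e^{N(x+\mathrm iy-t)^2}dy .$$

By (6) and Cauchy's theorem, the integral does not depend on $x$. Taking $x=t$ shows that $f*\varphi(\mu)=\mathbb EF(\mu+\xi+\mathrm i\xi')$, where $\xi,\xi'$ are independent with density $\varphi$. By the mean value property this equals $F(\mu)$.

Taking $x=x_t$ and using (5) gives $|f(t)|\le CN^{-2}e^{Nw(t)}$. This implies the last two claims. Finally, take the real part of $f$ and subtract its mean under $\varphi$, which is $o(1)$. ∎

To prove Proposition 3, write $G=G_0+G_\infty$. Here $G_\infty$ is continuous, zero on $[-2,2]^i$ and constant outside a compact set, while $G_0$ has compact support.

Estimate $G_\infty(\mu_{\cdot j})$ by $G_\infty(Z_{\cdot j})$. With high probability the zero vectors contribute nothing. By uniform continuity, the others contribute a total error of $o_{\mathbb P}(s)$.

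A fine partition of unity approximates $G_0$ uniformly within $\eta/2$ by a finite sum of products $\chi_1(\mu_1)\cdots\chi_i(\mu_i)$. The factors are smooth and compactly supported, and in each product some factor $\chi_l$ is supported in $\{x^2>\gamma\}$. The approximation is exact at $\mu=0$.

Estimate such a product by $f(Z_{lj})\prod_{l'\ne l}\chi_{l'}(Z_{l'j})$, with $f$ given by Lemma 10 for $\chi_l$. The bias is zero when $\mu_{\cdot j}=0$ and uniformly $o(1)$ otherwise. The sum over $j$ has variance at most $C(d\int f^2\varphi+s\sup f^2)=o(s^2)$. Chebyshev's inequality completes the proof. ∎

### A.4 Decoys Below the Boundary (Proof of Proposition 4)

Here $\alpha>\frac12$ and $U(a)<0$. Embed the continuous, compactly supported functions in $C_0(\mathbb R)\times L^2(q)$ by $f\mapsto(f*\varphi,f)$, with the maximum norm of Lemma 9. Extend the functional $f\mapsto f*\varphi(a)$ by Hahn–Banach. We obtain a signed measure $\rho$ and a function $h$ with

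$$f*\varphi(a)=\int(f*\varphi)\,d\rho+\int fh,\qquad|\rho|(\mathbb R)+\Big(\frac{s^2}d\int\frac{h^2}q\Big)^{1/2}\le d^{\,U(a)+o(1)} .$$

The identity says that $h=(\delta_a-\rho)*\varphi$. The additional atom of $\nu$ at zero has bounded mass, and $(s^2/d)\int\varphi^2/q\le d^{1-2\alpha}$. The triangle inequality finishes the proof. ∎

## B Performance Guarantees for Count-UCB (Proof of Theorem 6)

**Reduction to the sequence model.** With $k\ge CsN$ standard Gaussian contexts, $s$-sparse least squares has squared error $O(\sigma^2sN/k)$ with high probability, uniformly over $s$-sparse parameters (Raskutti et al., 2011). We may therefore condition on a pilot for which $\Delta_i=\beta_i-b_i$ has norm $o(1)$, and both $v_i=\sigma_i^2+\|\Delta_i\|^2$ and $\hat v_i$ equal $\sigma_i^2+o(1)$.

The algorithm ignores the current context, so we may draw an independent stream of samples for each model in advance. At a given checkpoint, Gaussian conditioning on the residual vector $r$ gives

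$$Z_i=\mu_{i\cdot}+\frac{\xi_i}{\sqrt{2N}},\qquad\mu_{i\cdot}=\frac{\|r\|\,\Delta_i}{v_i\sqrt{2N}},\qquad\xi_i\sim\mathcal N\Big(0,\ I-\frac{\Delta_i\Delta_i^{\mathsf T}}{v_i}\Big).$$

The law of $\xi_i$ differs from $\mathcal N(0,I)$ in one direction only, by $o(1)$ in total variation. Thus, for each fixed tuple of checkpoints, the coordinates outside $\mathcal D$ follow (3) up to $o(1)$ in total variation. There are boundedly many tuples with entries at most $2$. With high probability, all the estimates below hold for all of them at once.

Let $S$ be the part of the joint support outside $\mathcal D$, padded with zero features to size $s$. Put $\overline H=s^{-1}\sum_{j\in S}H_i(\mu_{\cdot j})$. Proposition 3 gives $|\widehat H-\overline H|\le\eta$. Since $H_i\le\alpha+2\eta$, model $i$ stops at some $t_i\le2$.

**Accuracy.** Let $\lambda=\|r\|^2/(kv_i)=1+O_{\mathbb P}(k^{-1/2})$. On a retained coordinate, the error is $(\lambda-1)\Delta_{ij}+\sqrt{\lambda v_i/k}\,\xi_{ij}$. We distinguish three kinds of coordinates.

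- The retained coordinates in $\mathcal D$ or in the joint support contribute $O_{\mathbb P}(s/k)$, as these two sets have at most $(m+1)s$ elements.
- Any other coordinate is retained with probability at most $d^{-\alpha-\eta/2+o(1)}$. Since $\max_j\xi_{ij}^2=O(N)$, these contribute $o(sN/k)$.
- Every discarded coordinate in $S$ has bounded $\|\mu_{\cdot j}\|$. All but $o(s)$ of them have $\|\mu_{\cdot j}\|^2\le\alpha+\eta$, because the noise in each score is $o_{\mathbb P}(1)$.

Together these give

$$\|\hat\beta_i-\beta_i\|^2\le\frac{2Nv_i}{k}\Big(\sum_{j\in S}\mu_{ij}^2\,\mathbb 1\{\|\mu_{\cdot j}\|^2\le\alpha+\eta\}+o(s)\Big). \tag{7}$$

By (4), each summand is at most $H_i(\mu_{\cdot j})+\eta$. At the stopping checkpoint, $\overline H\le t_i-3\eta$ and $k\ge t_i\hat v_in_*$. So (7) is at most $2sN/n_*$ for large $d$. Since $\Psi(\hat v)=\Psi(\sigma^2)+o(1)$, this is the claimed bound.

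**Budget.** Fix a feature in $S$. Let $\mu_i$ be its strength in model $i$ at the stopping checkpoint. Let $\mu_i^-$ be its strength at the preceding checkpoint, or zero if there is none. Then $|\mu_i^-|\le|\mu_i|$, since $\|r\|$ increases with $k$. Put $h_i=H_i(\mu_1,\dots,\mu_{i-1},\mu_i^-)$. The algorithm did not stop earlier, so $t_i$ is at most $6\eta$ plus the average of $h_i$ over $S$.

We claim that every feature satisfies

$$\sum_i\hat v_ih_i\le\Psi(\hat v)+2\eta\sum_i\hat v_i. \tag{8}$$

Let $l$ be the first index with $\mu_l^2\ge\gamma+\eta$. For $i<l$ we have $h_i\le\gamma+\eta$, which proves (8) if no such $l$ exists. Otherwise $h_l\le\min(\mu_l^2,\alpha+2\eta)$.

For $i>l$ the cutoff $\omega_0$ vanishes. Hence $h_i\le(\mu_i^-)^2$, and $h_i>0$ requires $\sum_{i'<i}\mu_{i'}^2+(\mu_i^-)^2\le\alpha+2\eta$. Applying this to the last index with $h_i>0$ gives $\sum_{i\ge l}h_i\le\alpha+2\eta$. As the $\hat v_i$ decrease, (8) follows.

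The algorithm therefore uses at most $n_*(\Psi(\hat v)+8\eta\sum_i\hat v_i)+o(n)$ samples, including the pilot. This is less than $n$ for large $d$. ∎

## C Lower Bound for All Algorithms (Proof of Theorem 7)

In C.1 and C.2 we study one model, with random parameter $\beta$ and noise variance $v=\sigma^2+o(1)$. Let $J_t$ indicate that it is selected at round $t$, in which case the label is $X_t^{\mathsf T}\beta+\sqrt v\,\epsilon_t$.

The other models will have parameters independent of $\beta$, so we count their parameters and noise as internal randomness of the algorithm. The *$K$-transcript* consists of this randomness and all observations until the algorithm ends or requests a $(K+1)$st label from our model. We set $J_t=0$ from then on.

Throughout, $\eta\in(0,1/20)$ is fixed, $K\asymp n$, and the amplitude $A>0$ satisfies $A^2\asymp N/n$.

### C.1 The Cost of Locating Coefficients

We first show that selecting contexts can favor only a few coordinates.

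**Lemma 11.** *There is a constant $h_0$ such that, with probability at least $1-e^{-n}$, at most $h_0$ coordinates $j$ have $\sum_tJ_tX_{tj}^2>(1+\eta)K$.*

*Proof.* For a fixed set of at most $K$ rounds, these events are independent over $j$ and have probability at most $e^{-cn}$. A union bound over sets of rounds and of coordinates gives $2^nd^{h_0}e^{-cnh_0}$. This is at most $e^{-n}$ for a large constant $h_0$. ∎

**Lemma 12.** *Let the $\beta_j$ be i.i.d., with $\mathbb P(\beta_j=A)\ge(1-3\eta)p$ and $\mathbb P(\beta_j\ne0)\le(1-\eta/2)p$. Suppose that $KA^2/\sigma^2\le(1-4\eta)2\alpha N$. Then the probability that the model receives at most $K$ labels and $\|\hat\beta-\beta\|^2\le(1-7\eta)sA^2$ tends to zero, uniformly over algorithms.*

*Proof.* Let $\hat S=\{j:|\hat\beta_j|>\eta A\}$. Replace it by the empty set if more than $K$ labels are requested or if it has more than $s+s/\eta^2$ elements. With high probability $\beta$ is $s$-sparse, and then no replacement occurs on the event in the statement.

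Put $I_j=A^2\sum_tJ_tX_{tj}^2/v$, and call $j$ *light* if $I_j\le(1-2\eta)2\alpha N$. By Lemma 11, with high probability all but $h_0$ coordinates are light.

Given the other coordinates, let $\Lambda_j$ be the likelihood ratio of the $K$-transcript for $\beta_j=A$ against $\beta_j=0$. Under $\beta_j=A$, the variable $\log\Lambda_j-I_j/2$ is the final value of a martingale with predictable variance $I_j$. Stop it just before this variance exceeds $2\alpha N$. Chebyshev's inequality shows that $j$ is light with $\Lambda_j>d^{(1-\eta)\alpha}$ with probability $O(1/N)$. A change of measure gives

$$\mathbb P(j\in\hat S,\ j\text{ light},\ \beta_j=A)\le p\,\big(C/N+2d^{(1-\eta)\alpha}\,\mathbb P(j\in\hat S)\big).$$

The sum over $j$ is $o(s)$. So with high probability at least $(1-4\eta)s$ coordinates equal to $A$ lie outside $\hat S$. When no replacement occurs, they contribute a loss of at least $(1-4\eta)(1-\eta)^2sA^2>(1-7\eta)sA^2$. ∎

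### C.2 The Cost of Ruling Coefficients Out

Fix $0<a<\sqrt\gamma$ and take $\rho,\nu,c_1$ from Proposition 4. Let $\pi_0$ be the measure $(\eta p/m)(\mathrm{Cauchy}+d^{c_1}|\rho|)$, completed to a probability measure by an atom at zero. For $\theta\in[0,1]$, put

$$\pi_\theta=\pi_0+\theta p'\nu,\qquad p'=(1-3\eta)p .$$

For large $d$ these are probability measures, with $\pi_1(\{a\})\ge p'$ and $\pi_\theta*\varphi\ge c\,(q+p\,d^{c_1}|\rho|*\varphi)$. Define

$$g=\frac{p'\,\nu*\varphi}{\pi_\theta*\varphi},\qquad\bar g=\frac{p'\,|\nu|*\varphi}{\pi_\theta*\varphi}.$$

For $T\sim\pi_\theta*\varphi$ we have, uniformly in $\theta$,

$$\mathbb Eg(T)=0,\qquad d\,\mathbb Eg(T)^2\le d^{-c},\qquad\mathbb E|g(T)|\le Cp,\qquad|g|\le\bar g\le d^{-c}. \tag{9}$$

The second bound is Proposition 4. For the last one, it suffices to bound $p\varphi(t-a)/q(t)$. Recall that $a<\sqrt\alpha$. For $t\le(a+\sqrt\alpha)/2$, the inequality $q\ge\varphi$ bounds the ratio by $d^{-\alpha+a\sqrt\alpha}$. For larger $t$, the ratio is at most $(1+t^2)\varphi(t-a)\le d^{-c}$.

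**Lemma 13.** *Suppose that $KA^2/\sigma^2\le(1-4\eta)2a^2N$. Let $P_\theta$ be the law of the $K$-transcript when $\beta_j=A\mu_j/a$, the $\mu_j$ are i.i.d. from $\pi_\theta$, and the noise variance is $v(\theta)$. There is a choice with $v(0)=\sigma^2$ and $|v(\theta)-\sigma^2|\le d^{-c}$ for which $\|P_1-P_0\|_{\rm TV}\to0$, uniformly over algorithms.*

Offsetting the signal by the noise variance is a device from the detection literature (Ingster et al., 2010).

*Proof.* **Step 1: the variance.** Let $\mathrm{He}_l$ be the Hermite polynomials for the standard Gaussian measure. For independent $\mu\sim\pi_\theta$ and standard normal $\zeta,\zeta'$, put

$$B_l(\theta)=d\,\eta^{-l/2}\,\mathbb E\Big[g\Big(\mu+\frac{\sqrt{1-\eta}\,\zeta'+\sqrt\eta\,\zeta}{\sqrt{2N}}\Big)\mathrm{He}_l(\zeta)\Big].$$

Splitting at $|\zeta|=3\sqrt N$ and using (9) gives $|B_l|\le sd^{o(1)}$ for each fixed $l$. Define $v$ by $v(0)=\sigma^2$ and $v'=-A^2B_2/(2Na^2)$. Then $|v-\sigma^2|\le sd^{o(1)}/n\le d^{-c}$.

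Put $\kappa=A^2/(2Na^2v)$, so that $\kappa\asymp1/n$ and $K\kappa\le1-3\eta$. For $\theta\in(0,1)$, let $\ell$ be the density of $p'\nu$ with respect to $\pi_\theta$. For every transcript event $E$,

$$\frac{\partial}{\partial\theta}P_\theta(E)=\mathbb E\Big[\mathbb 1_E\Big(\sum_j\ell(\mu_j)-R\Big)\Big],\qquad R=\frac{\kappa B_2}2\sum_tJ_t\,\mathrm{He}_2(\epsilon_t). \tag{10}$$

We show that this tends to zero uniformly in $\theta$ and $E$.

**Step 2: one Gaussian observation per coordinate.** Let $\tau_j(t)=\kappa\sum_{t'\le t}J_{t'}X_{t'j}^2$. Call $j$ *heavy* once $\tau_j$ exceeds $1-\eta$. By Lemma 11, with probability $1-e^{-n}$ at most $h_0$ coordinates ever have $\tau_j>1-2\eta$. Define

$$x_{tj}=X_{tj}\,\mathbb 1\{\tau_j(t-1)+\kappa X_{tj}^2\le1-\eta\},\qquad\tilde\tau_j=\kappa\sum_tJ_tx_{tj}^2 .$$

With new independent standard normals $\zeta_j,\zeta_j'$, set

$$T_j=\mu_j+\frac1{\sqrt{2N}}\Big(\sqrt\kappa\sum_tJ_tx_{tj}\epsilon_t+\sqrt{1-\eta-\tilde\tau_j}\;\zeta_j'+\sqrt\eta\,\zeta_j\Big).$$

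The bracket is a sum of conditionally Gaussian increments whose conditional variances add up to exactly one. It is therefore standard normal given $\beta$, and $T_j\sim\pi_\theta*\varphi$.

Let $\mathcal G_j$ be generated by $T_j$, the other coordinates of $\beta$, and the transcript cut just before the label of the round in which $j$ becomes heavy. If $j$ never becomes heavy, the transcript is not cut.

The labels in $\mathcal G_j$ contribute the factor $\exp(2N\mu Q-N\tilde\tau_j\mu^2)$ to the likelihood of $\mu_j=\mu$, where $Q=\tilde\tau_j\mu_j+\sqrt{\kappa/(2N)}\sum_tJ_tx_{tj}\epsilon_t$. The Gaussian observation $T_j-Q$ completes this factor to $\exp(2N\mu T_j-N\mu^2)$, which is proportional to $\varphi(T_j-\mu)$. Consequently,

$$\mathbb E[\ell(\mu_j)\mid\mathcal G_j]=g(T_j),\qquad\mathbb E\big[|\ell(\mu_j)|\,\big|\,\mathcal G_j\big]=\bar g(T_j).$$

Both $\{j\text{ heavy}\}$ and $E\cap\{j\text{ not heavy}\}$ belong to $\mathcal G_j$. So replacing every $\ell(\mu_j)$ by $g(T_j)$ in (10) costs at most $2d^{-c}\sum_j\mathbb P(j\text{ heavy})=o(1)$. It remains to prove that

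$$\mathbb E\Big(\sum_jg(T_j)-R\Big)^2\to0. \tag{11}$$

**Step 3: a martingale expansion.** Let $\mathcal F_t$ contain $\beta$, the internal randomness and the first $t$ rounds. Define the martingales

$$M_j^l(t)=\eta^{-l/2}\,\mathbb E[g(T_j)\mathrm{He}_l(\zeta_j)\mid\mathcal F_t],\qquad\Phi_l(t)=\sum_jM_j^l(t).$$

For fixed $l$, (9) and conditional Cauchy–Schwarz give $|M_j^l|\le C$ and $\sum_j\mathbb E(M_j^l)^2\le Cd^{-c}$. Also $\mathbb E\Phi_l=B_l$. The $M_j^l(0)$ are independent over $j$, so $\operatorname{Var}\Phi_l(0)\le Cd^{-c}$.

Given $\mathcal F_t$, the remaining part of the bracket in $T_j$ is Gaussian with variance at least $\eta$. Thus $M_j^0(t)$ is a Gaussian smoothing of $g$. By Gaussian integration by parts, $M_j^l(t)$ is its $l$th derivative with respect to the part of the bracket accumulated so far. Expanding in Hermite polynomials of $\epsilon_t$ yields

$$\Phi_l(t)-\Phi_l(t-1)=J_t\sum_{k\ge1}\frac{\kappa^{k/2}}{k!}\,\mathrm{He}_k(\epsilon_t)\,S_{t,k}^l,\qquad S^l_{t,k}=\sum_jx_{tj}^k\,M_j^{l+k}(t-1). \tag{12}$$

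The terms are orthogonal over $t$ and $k$, because $\epsilon_t$ is independent of $(\mathcal F_{t-1},X_t,J_t)$.

Let $L=\lceil3/(1-\alpha)\rceil$. The Hermite tail of a function beyond degree $L$ has $L^2$ norm at most that of its $(L+1)$st derivative. For coordinate $j$, this derivative is bounded by $C(\sqrt\kappa\,|X_{tj}|)^{L+1}$. Hence the terms with $k>L$, summed over all rounds, have second moment at most $Cnd^2\kappa^{L+1}\le C/d$.

For $k\le L$, let $e_k$ be the $k$th moment of a standard normal variable. Given $\mathcal F_{t-1}$, the $x_{tj}$ are independent over $j$. The conditional variance of $S_{t,k}^l$ is therefore at most $C\sum_jM_j^{l+k}(t-1)^2$. By Cauchy–Schwarz, its conditional mean differs from $e_k\Phi_{l+k}(t-1)$ by a quantity whose square is at most

$$C\,\sum_j\mathbb P(x_{tj}\ne X_{tj}\mid\mathcal F_{t-1})\ \sum_jM_j^{l+k}(t-1)^2 .$$

Outside an event of probability $e^{-n}$, the first sum is at most $h_0+d\,\mathbb P(\kappa X_{t1}^2>\eta)\le h_0+1$. On that event the whole expression is at most $Cd^2$. It follows that

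$$\mathbb E\big(S_{t,k}^l-e_k\Phi_{l+k}(t-1)\big)^2\le Cd^{-c}. \tag{13}$$

**Step 4: closing the recursion.** Put $D_l=\mathbb E\Phi_l(n)^2$, which bounds $\mathbb E\Phi_l(t)^2$ for all $t$. Combine (12) and (13) with $J_t\le1$, $n\kappa\le C$ and $e_1=0$. This gives

$$\operatorname{Var}\Phi_l(n)\le Cd^{-c}+C\kappa\max_{2\le k\le L}D_{l+k}. \tag{14}$$

Now $D_l=B_l^2+\operatorname{Var}\Phi_l(n)$. Start from the trivial bound $D_l\le Cd^2$ and apply (14) $L$ times. We obtain $D_l\le s^2d^{o(1)}$ for every fixed $l$. One more application gives $\operatorname{Var}\Phi_2(n)\le Cd^{-c}+\kappa s^2d^{o(1)}$.

Finally, write

$$\sum_jg(T_j)-R=\Phi_0(0)+\big[\Phi_0(n)-\Phi_0(0)-R\big]+\sum_j\big[g(T_j)-M_j^0(n)\big].$$

The first term is centered. The last is a sum of centered variables that are independent given $\mathcal F_n$. Both have second moment at most $Cd^{-c}$.

In the middle term, subtracting $R$ replaces $S^0_{t,2}$ by $S^0_{t,2}-B_2$ in (12). Its second moment is therefore at most

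$$Cd^{-c}+C\kappa\operatorname{Var}\Phi_2(n)+C\kappa^2\max_{3\le k\le L}D_k\le Cd^{-c}+\frac{s^2d^{o(1)}}{n^2}.$$

This tends to zero because $n\ge s^{1+c_0}$. So (11) holds, and integrating (10) over $\theta$ proves the lemma. ∎

### C.3 The Last Model to Be Checked

The upper bound on $\varepsilon_n^*$ follows from Theorem 6, whose proof is unaffected by an $o(1)$ change in the variances.

For the lower bound, fix $0<x<\Psi(\sigma^2)$. Suppose that, for infinitely many $d$, some algorithm guarantees the loss $\varepsilon=2sNx/n$ with probability $1-\delta$. Put

$$A^2=\frac{\varepsilon}{(1-7\eta)s},\qquad K_i(b)=\Big\lfloor(1-4\eta)\frac{2bN\sigma_i^2}{A^2}\Big\rfloor\ \ge\ (1-11\eta)\frac{b\sigma_i^2n}{x}-1 .$$

Let $k_i$ be the number of labels given to model $i$.

Suppose first that $\gamma=0$, so that $\Psi=\alpha\sigma_1^2$. Give model 1 i.i.d. coefficients equal to $A$ with probability $(1-3\eta)p$ and zero otherwise. Set the other models to zero. By Lemma 12, $k_1>K_1(\alpha)$ with positive probability. For small $\eta$ this exceeds $n$, a contradiction.

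Now suppose that $\gamma>0$, and fix $0<a<\sqrt\gamma$. Under $\mathbb P_0$, draw all models independently from $\pi_0$, scaled by $A/a$, with noise variances $\sigma_i^2$. Under $\mathbb P_i$, change model $i$ alone to the prior $\pi_1$ and the variance $v(1)$ of Lemma 13.

Under each of these laws, the joint support has expected size at most $(1-\eta+o(1))s$, so Assumption 1 holds with high probability. The variances are in the allowed range. Lemma 12 therefore gives

$$\mathbb P_i\big(k_i\le K_i(\alpha)\big)\le\delta+o(1). \tag{15}$$

Since $a^2<\alpha$, Lemma 13 with $K=K_i(a^2)$ gives $\mathbb P_0(k_i\le K_i(a^2))\le\delta+o(1)$.

Let $j$ attain the maximum in $\Psi(\sigma^2)$. Let $E_i$ be the event that every model $l\le j$ is selected more than $K_l(a^2)$ times and that $i$ is the last of them to pass its threshold. For some $i\le j$, we have $\mathbb P_0(E_i)\ge1/j-\delta-o(1)$.

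The event $E_i$ is determined by the $K_i(a^2)$-transcript of model $i$. By Lemma 13 and (15),

$$\mathbb P_i\big(E_i\text{ and }k_i>K_i(\alpha)\big)\ge1/j-2\delta-o(1)>0 .$$

On this event, using $\sigma_i^2\ge\sigma_j^2$ and $\alpha>a^2$,

$$n\ \ge\sum_{l\le j,\ l\ne i}K_l(a^2)+K_i(\alpha)\ \ge\ (1-11\eta)\frac nx\Big(a^2\sum_{l<j}\sigma_l^2+\alpha\sigma_j^2\Big)-m .$$

This is impossible for large $d$ once $\eta$ is small and $a^2$ is close to $\gamma$. ∎

## D Remaining Results (Proofs of Proposition 1 and Corollary 5)

**Proof of Proposition 1.** For the upper bound, run the pilot of Algorithm 1, divide the remaining samples in proportion to $\sigma_i^2$, and use the estimator of its last step. By (7), the loss is at most $(\alpha+\eta+o(1))\,2sN\sum_i\sigma_i^2/n$ with high probability.

For the lower bound, suppose that a static algorithm guarantees $2sNx/n$. Applying Lemma 12 to each model separately, as in C.3, gives $k_i>K_i(\alpha)$ for every $i$. Summing yields $x\ge(1-11\eta)\alpha\sum_i\sigma_i^2$. Let $\eta\to0$ in both bounds. ∎

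**Proof of Corollary 5.** Sufficiency is Proposition 3, with $\eta$ tending to zero slowly.

For necessity, by continuity and symmetry we may assume that $G(a)\ne0$ for some $0<a<\sqrt\gamma$. Draw the $\mu_j$ independently from $\pi_0$ or from $\pi_1$. Both priors give $s$-sparse vectors with high probability.

By (9) at $\theta=0$, the $\chi^2$ divergence per coordinate is $o(1/d)$, so the two laws of the data are at total variation distance $o(1)$. Under either prior, $\sum_jG(\mu_j)$ has variance $O(s)$, while its two means differ by $(1-3\eta+o(1))\,sG(a)$. No estimator can have error $o_{\mathbb P}(s)$ under both. ∎
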